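# A Short Proof of the Chain Rule for Coderivatives of Allied Multimaps in Asplund Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Penot and Xue proved a chain rule, in inclusion form, for the limiting coderivatives of two allied multimaps with closed graphs between Asplund spaces, under a lower semicontinuity assumption on the intermediate points. We give a short proof under the same assumptions. It rests on a single penalized problem and requires no extremal principle, fuzzy intersection rule or metric inequality. The approximate Fermat rule we use is proved in full, including its separable reduction. The same argument treats sums of cooperative multimaps under the analogous assumptions.

**Keywords** Allied multimaps · Asplund space · Coderivative · Exact penalization · Normal cone · Separable reduction

**Mathematics Subject Classifications (2020)** 49J53 · 49J52 · 46B26

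## 1 Introduction

Constraint systems, solution maps and differential inclusions are described by multimaps, and these are often built from simpler ones by composition or addition. Since their stability properties can be read off coderivatives [16, 20, 21], one needs to know how coderivatives behave under such operations.

The central result of Li, Penot and Xue [14, Theorem 42, with Theorem 39] is the inclusion
$$D_L^*(G\circ F)(\bar x,\bar z)\subset\bigcup_{\bar y\in B}D_L^*F(\bar x,\bar y)\circ D_L^*G(\bar y,\bar z).$$
Here the spaces are Asplund, the graphs of $F$ and $G$ are closed, and $B\subset F(\bar x)\cap G^{-1}(\bar z)$. The multimap $(x,z)\mapsto F(x)\cap G^{-1}(z)$ is assumed to be lower semicontinuous at $((\bar x,\bar z),B)$ on its domain, and $F,G$ are assumed to be *allied* at $(\bar x,\bar y,\bar z)$ for each $\bar y\in B$. Alliedness is a symmetric qualification condition originating in [13, 18]; see [7] for its use in metric regularity.

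The proofs we know go through a formula for the normal cone to an intersection, reached in one of two ways. In [14] it is drawn from an alternative, which is deduced from the fuzzy intersection rule [16, Lemma 3.1], itself a consequence of the extremal principle. A short finite dimensional derivation from the same rule is indicated in [15]. The other way is to establish a metric inequality first, and then to apply a subdifferential sum rule to distance functions [13, 17, 18, 20]. Both ways depend on Fabian's fuzzy sum rule [9] or on an equivalent statement, and hence on a separable reduction theorem [5, 10, 11, 19].

We view the chain rule as an extension problem: a normal to the trace of a set on a subspace has to be extended to a normal to the set. We solve it with one penalty function, one application of Ekeland's principle and one approximate Fermat inequality (Proposition 6). That inequality is used twice. It first shows that the Ekeland point is the point from which we started, and it then provides the extension. The penalty constant is explicit, no degenerate multiplier has to be excluded, and $\varepsilon$-normals need no preliminary treatment.

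If Fabian's rule is granted, as it is in the proofs just described, Proposition 6 is the only step that is not formal. However, we do not assume that rule. Only one set and one convex function occur here, and for this case we give a brief complete proof (Lemmas 4 and 5). Thus the chain rule is derived from two variational principles and classical Banach space theory.

The calculus rules below are those of [14]; our contribution is the proof. Several of its ingredients are borrowed. Penalization and the passage to a product set are used in finite dimensions in [21, Chapter 6]. Exact penalization by a distance is found in [4], and the idea of forcing an Ekeland point to be feasible goes back to [12]. Lemma 4 is a condensed form of the convexification argument of [9, 11]. Lemma 5 is a special case of the theorem of [9], proved by the usual decoupling of variables [3]. The elementary passages between a composition and its intermediate points follow [14]; see also [1].

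## 2 Preliminaries

Spaces are real, products carry the maximum norm, and a multimap is denoted by the same letter as its graph. We write $d_W$ for the distance to $W$ and $\overset{*}{\to}$ for weak* convergence. Unmarked arrows denote norm convergence.

**Definition 1** Let $S$ be a subset of a normed space $E$, let $s\in S$ and let $\varepsilon\ge0$. The set $N_F^\varepsilon(S,s)$ consists of those $s^*\in E^*$ such that, for each $\varepsilon'>\varepsilon$,
$$\langle s^*,u-s\rangle\le\varepsilon'\|u-s\|\quad\text{for all }u\in S\text{ near }s.$$
The Fréchet normal cone is $N_F(S,s):=N_F^0(S,s)$. The limiting normal cone $N_L(S,s)$ consists of the weak* limits of sequences $s_n^*\in N_F^{\varepsilon_n}(S,s_n)$ with $s_n\in S$, $s_n\to s$ and $0<\varepsilon_n\to0$. The contingent normal cone $N(S,s)$ is the polar of the set of tangent vectors $\lim t_n^{-1}(s_n-s)$, where $s_n\in S$ and $0<t_n\to0$.

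Let $\Lambda$ be a continuous linear map such that $\Lambda(S)+b\subset S'$, and let $s':=\Lambda s+b$. Substitution in the definitions gives
$$\Lambda^*N_F^\varepsilon(S',s')\subset N_F^{\varepsilon\|\Lambda\|}(S,s),\qquad \Lambda^*N(S',s')\subset N(S,s).\tag{1}$$
In particular, freezing one variable shows that the components of an $\varepsilon$-normal to $S_1\times S_2$ are $\varepsilon$-normals to $S_1$ and $S_2$. The same then holds for limiting normals.

**Definition 2** Let $F:X\rightrightarrows Y$ and $(x,y)\in F$. With $\bullet$ standing for the index $F$, the index $L$ or no index, the coderivatives of $F$ are given by
$$D_\bullet^*F(x,y)(y^*):=\{x^*:(x^*,-y^*)\in N_\bullet(F,(x,y))\}.$$
The mixed coderivative $D_M^*F$ is defined like $D_L^*F$, except that the $Y^*$-components of the approximating normals must converge in norm. One calls $F$ *F-soft* at $(x,y)$ if $D_L^*F(x,y)=D_F^*F(x,y)$.

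**Definition 3** A multimap $C$ is *lower semicontinuous (lsc) at $(\bar a,B)$ on $H$* if every sequence $a_n\to\bar a$ in $H$ has a subsequence along which one can choose $y_n\in C(a_n)$ converging to a point of $B$. It is lsc at $(\bar a,\bar y)$ on $H$ *with a linear rate* if there is $\lambda>0$ such that, for all $a\in H$ near $\bar a$, some $y\in C(a)$ satisfies $\|y-\bar y\|\le\lambda\|a-\bar a\|$.

Besides the Hahn–Banach and uniform boundedness theorems, we use only the following three results. A norm is called *smooth* if it is Fréchet differentiable away from $0$.

**(A) Asplund spaces** [6, 16]. Finite products of Asplund spaces are Asplund. If $E$ is Asplund, each closed separable subspace of $E$ has an equivalent smooth norm, and each bounded sequence in $E^*$ has a weak* convergent subsequence.

**(E) Ekeland's principle** [8]. Let $f$ be a continuous function which is bounded below on a closed subset $S$ of a Banach space. Given $p\in S$ and $\varepsilon>0$, there is $q\in S$ which minimizes $f+\varepsilon\|\cdot-q\|$ on $S$ and satisfies $f(q)+\varepsilon\|q-p\|\le f(p)$.

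**(S) The smooth variational principle** ([2], in the form of [6, Chapter I]). Let $f$ be a proper lower semicontinuous function, bounded below, on a Banach space with an equivalent smooth norm. Given $\delta>0$, there is a Fréchet differentiable function $g$, with $|g|\le\delta$ and $\|g'\|\le\delta$ everywhere, such that $f+g$ attains its minimum.

## 3 Normals to Intersections

We begin with the separable reduction.

**Lemma 4** *Let $S$ be a closed subset of a Banach space $E$ with $0\in S$, and let $\psi:E\to\mathbb R$ be convex and Lipschitz. There is a closed separable set $A$, with $0\in A\subset S$ and with closed linear span $V$, having the following property. If $s\in A$ and $v^*\in V^*$ is a Fréchet normal to $A$ at $s$ with $-v^*\le\psi$ on $V$, then some $s^*\in N_F(S,s)$ satisfies $-s^*\le\psi$ on $E$.*

*Proof* For $a\in E$ and a finite sequence $t=(t_1,\dots,t_n)$ of positive rationals, define $\Phi_{a,t}:S^n\to\mathbb R^{n+1}$ by
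$$\Phi_{a,t}(u_1,\dots,u_n):=\Big(\|u_1-a\|,\dots,\|u_n-a\|,\ \psi\big(\textstyle\sum_i t_i(u_i-a)\big)\Big).$$
Subsets of $\mathbb R^{n+1}$ are separable. So we can choose countable sets $\{0\}=A_0\subset A_1\subset\dots\subset S$ such that $\Phi_{a,t}(A_{j+1}^n)$ is dense in $\Phi_{a,t}(S^n)$ for all $a\in A_j$ and all $t$. Let $A$ be the closure of their union. Since $\Phi_{a,t}(u)$ is Lipschitz in $a$, uniformly in $u$, the set $\Phi_{a,t}(A^n)$ is dense in $\Phi_{a,t}(S^n)$ for every $a\in A$ and every $t$.

Given $s$ and $v^*$ as in the statement, put
$$\omega(r):=\sup\{\langle v^*,u-s\rangle:u\in A,\ \|u-s\|\le2r\}.$$
Then $0\le\omega(r)\le2r\|v^*\|$, and $\omega(r)=o(r)$ as $r\to0$. Fix $t$, points $u_1,\dots,u_n\in S\setminus\{s\}$ and $\delta>0$. By density there are $u_i'\in A$ with $\|u_i'-s\|\le2\|u_i-s\|$ for which the first of the following inequalities holds:
$$\psi\big(\textstyle\sum t_i(u_i-s)\big)+\delta\ \ge\ \psi\big(\sum t_i(u_i'-s)\big)\ \ge\ -\sum t_i\langle v^*,u_i'-s\rangle\ \ge\ -\sum t_i\,\omega(\|u_i-s\|).$$
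The inequality between the outer terms persists for $\delta=0$ and, by continuity, for all real $t_i\ge0$. Hence the convex cone $K\subset E\times\mathbb R$ generated by the points $(u-s,-\omega(\|u-s\|))$, $u\in S$, does not meet the open convex set $\Omega:=\{(h,r):r>\psi(h)\}$.

By the Hahn–Banach theorem, some continuous functional $(h,r)\mapsto\langle s^*,h\rangle+\beta r$ is nonpositive on $K$ and positive on $\Omega$. As $(0,r)\in\Omega$ for large $r$, we have $\beta>0$ and may take $\beta=1$. Then $\langle s^*,u-s\rangle\le\omega(\|u-s\|)$ on $S$, so that $s^*\in N_F(S,s)$, and $s^*+\psi\ge0$ on $E$. □

**Lemma 5** *Let $S$ be a closed subset of an Asplund space $E$. Let $\varphi:E\to\mathbb R$ be convex and Lipschitz, and suppose that $q\in S$ minimizes $\varphi$ on $S$. For every $\eta>0$ there are $s\in S$ with $\|s-q\|\le\eta$ and $s^*\in N_F(S,s)$ such that*
$$-\langle s^*,h\rangle\le\varphi(q+h)-\varphi(q)+\eta(1+\|h\|)\qquad\text{for all }h\in E.\tag{2}$$

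*Proof* We may assume $q=0$ and $\varphi(0)=0$. Let $\psi(h)$ be the right side of (2), and take $A$ and $V$ from Lemma 4. Let $|\cdot|$ be an equivalent smooth norm on $V$, and let $\kappa$ be a Lipschitz constant of $\varphi|_V$ for that norm. For $m\ge1$ and $(u,v)\in A\times V$ we have $\varphi(v)\ge-\kappa|u-v|$, whence
$$f_m(u,v):=\varphi(v)+m|u-v|^2+|u|^2\ \ge\ \frac m2|u-v|^2+|u|^2-\frac{\kappa^2}{2m}.$$
Extend $f_m$ by $+\infty$ to $V\times V$, which has the smooth norm $(|u|^2+|v|^2)^{1/2}$. By (S) with $\delta=1/m$, some $f_m+g_m$ has a minimizer $(u_m,v_m)$. Comparison with $(0,0)$ gives $f_m(u_m,v_m)\le2/m$, so $u_m\to0$ and $v_m\to0$.

Let $-u_m^*,-v_m^*\in V^*$ be the two partial derivatives at $(u_m,v_m)$ of the differentiable function $m|u-v|^2+|u|^2+g_m(u,v)$. Minimality in $u$ shows that $u_m^*$ is a Fréchet normal to $A$ at $u_m$. Minimality in $v$ shows that $v_m^*$ is a subgradient of the convex function $\varphi|_V$ at $v_m$. Moreover $u_m^*+v_m^*\to0$, since the contributions of $m|u-v|^2$ cancel and the others tend to $0$. For $h\in V$ we have
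$$\langle v_m^*,h\rangle\le\varphi(v_m+h)-\varphi(v_m)\le\varphi(h)+2\kappa|v_m|,$$
and therefore
$$-\langle u_m^*,h\rangle\le\varphi(h)+2\kappa|v_m|+\|u_m^*+v_m^*\|\,\|h\|.$$
Thus, for large $m$, we have $\|u_m\|\le\eta$ and $-u_m^*\le\psi$ on $V$. Lemma 4 with $s:=u_m$ provides $s^*$. □

We come to the extension result. In it, $S\cap W$ is regarded as a subset of $W$, so its normals belong to $W^*$.

**Proposition 6** *Let $S$ be a closed subset and $W$ a closed linear subspace of an Asplund space $E$, and let $\bar p\in S\cap W$. Suppose that, for all sequences $s_n\to\bar p$ in $S$ and $s_n^*\in N_F(S,s_n)$,*
$$s_n^*|_W\to0\quad\Longrightarrow\quad s_n^*\to0.\tag{3}$$
*Then every element of $N_L(S\cap W,\bar p)$ is the restriction to $W$ of an element of $N_L(S,\bar p)$.*

*Proof* There are $c>0$ and an open neighborhood $U$ of $\bar p$ such that
$$\|s^*\|\le c\,\|s^*|_W\|\qquad\text{for all }s\in S\cap U,\ s^*\in N_F(S,s),\tag{4}$$
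for otherwise a sequence of unit normals would violate (3).

*Claim.* Let $p\in S\cap W\cap U$ and $0<\varepsilon\le1$. Let $p^*\in W^*$ satisfy $\|p^*\|\le1$ and $\langle p^*,u-p\rangle\le\varepsilon\|u-p\|$ for $u\in S\cap W$ near $p$. Then there are $s\in S\cap U$ and $s^*\in N_F(S,s)$ with $\|s-p\|\le\varepsilon$ and $\|s^*|_W-p^*\|\le3\varepsilon$.

To prove this, translate so that $p=0$, and extend $p^*$ to $E$ with the same norm. Choose $r>0$ so that the ball $\{\|u\|\le2r\}$ lies in $U$ and the assumed inequality holds at all points of $S\cap W$ in that ball. The function
$$\theta(u):=\varepsilon\|u\|-\langle p^*,u\rangle+2\max(\|u\|-r,0)$$
is convex and $4$-Lipschitz, and $\theta(u)\ge\|u\|-2r$ on $E$. By this bound and the choice of $r$, we have $\theta\ge0$ on $S\cap W$.

Put $k:=5c+6$ and apply (E) to $\theta+kd_W$ on $S$, starting from $0$. We obtain $q\in S$ which minimizes
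$$\varphi:=\theta+\varepsilon\|\cdot-q\|+kd_W$$
on $S$ and satisfies
$$\theta(q)+kd_W(q)+\varepsilon\|q\|\le0.\tag{5}$$
In particular $\|q\|\le2r$, so $q\in U$. Lemma 5 with $\eta=1/n$ gives $s_n\to q$ and $s_n^*\in N_F(S,s_n)$ satisfying (2). Since $\varphi-kd_W$ is $5$-Lipschitz,
$$-\langle s_n^*,h\rangle\le5\|h\|+k\big(d_W(q+h)-d_W(q)\big)+(1+\|h\|)/n\qquad(h\in E).\tag{6}$$

For $h\in W$ the two distances cancel, so $\|s_n^*|_W\|\le5+2/n$. By (4), $\limsup\|s_n^*\|\le5c$. Now take $h=w-q$ in (6), with $w\in W$, and let $n\to\infty$. This gives
$$k\,d_W(q)\le(5c+5)\|w-q\|.$$
Taking the infimum over $w$ and recalling that $k=5c+6$, we get $d_W(q)=0$. So $q\in S\cap W$, hence $\theta(q)\ge0$, and (5) forces $q=0$.

For $h\in W$ with $\|h\|=r$, inequality (2) now reads
$$\langle p^*-s_n^*,h\rangle\le2\varepsilon r+(1+r)/n.$$
The claim follows with $(s,s^*):=(s_n,s_n^*)$ and $n$ large.

Finally, let $\bar p^*\in N_L(S\cap W,\bar p)$ be the weak* limit of $p_n^*\in N_F^{\varepsilon_n}(S\cap W,p_n)$, where $p_n\to\bar p$ and $0<\varepsilon_n\to0$. The sequence $(p_n^*)$ is bounded, so after rescaling we may assume $\|p_n^*\|\le1$. For large $n$, the claim with $\varepsilon=2\varepsilon_n$ gives new sequences $s_n\to\bar p$ in $S\cap U$ and $s_n^*\in N_F(S,s_n)$ with $s_n^*|_W-p_n^*\to0$. By (4), $(s_n^*)$ is bounded. By (A) it has a weak* convergent subsequence, whose limit lies in $N_L(S,\bar p)$ and extends $\bar p^*$. □

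*Remark* If $S=S_1\times S_2$ and $W$ is the diagonal, then $(s_1^*,s_2^*)$ restricts to $s_1^*+s_2^*$. Proposition 6 then becomes the intersection rule for closed allied subsets of an Asplund space [14, Proposition 24].

## 4 Coderivatives of Compositions

Let $F:X\rightrightarrows Y$ and $G:Y\rightrightarrows Z$ be multimaps between normed spaces. Put $H:=G\circ F$ and $C(x,z):=F(x)\cap G^{-1}(z)$. Fix $(\bar x,\bar z)\in H$ and $B\subset C(\bar x,\bar z)$. The inclusions under study are
$$D_\bullet^*H(\bar x,\bar z)\subset\bigcup_{\bar y\in B}D_\bullet^*F(\bar x,\bar y)\circ D_\bullet^*G(\bar y,\bar z).\tag{7}$$
For $\bar y\in C(\bar x,\bar z)$, set
$$R_\bullet(\bar y):=\bigcup_{y^*\in Y^*}D_\bullet^*F(\bar x,\bar y)(y^*)\times D_\bullet^*G^{-1}(\bar z,\bar y)(-y^*).$$
Thus $(x^*,-z^*)\in R_\bullet(\bar y)$ means that, for some $y^*$,
$$(x^*,-y^*)\in N_\bullet(F,(\bar x,\bar y)),\qquad(y^*,-z^*)\in N_\bullet(G,(\bar y,\bar z)),\tag{8}$$
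and (7) says that $N_\bullet(H,(\bar x,\bar z))\subset\bigcup_{\bar y\in B}R_\bullet(\bar y)$.

We first record the formal part of the chain rule, which holds in any normed spaces.

**Proposition 7** [14, Theorem 39]

(a) *For contingent or Fréchet coderivatives, (7) holds whenever*
$$\bigcap_{\bar y\in C(\bar x,\bar z)}D_\bullet^*C(\bar x,\bar z,\bar y)(0)\subset\bigcup_{\bar y\in B}R_\bullet(\bar y).\tag{9}$$

(b) *For limiting coderivatives, (7) holds whenever $C$ is lsc at $((\bar x,\bar z),B)$ on $H$ and*
$$\bigcup_{\bar y\in B}D_M^*C(\bar x,\bar z,\bar y)(0)\subset\bigcup_{\bar y\in B}R_L(\bar y).\tag{10}$$

*Proof* The projection $(x,z,y)\mapsto(x,z)$ maps $C$ into $H$. By (1), if $e^*$ is a contingent normal (resp. an $\varepsilon$-normal) to $H$ at $(x,z)$, then $(e^*,0)$ is a normal of the same kind to $C$ at $(x,z,y)$, for every $y\in C(x,z)$. This proves (a).

For (b), let $e_n^*\overset{*}{\to}e^*$, where $e_n^*\in N_F^{\varepsilon_n}(H,(x_n,z_n))$, $(x_n,z_n)\to(\bar x,\bar z)$ and $\varepsilon_n\to0$. Along a subsequence, choose $y_n\in C(x_n,z_n)$ converging to some $\bar y\in B$. Then $(e_n^*,0)\in N_F^{\varepsilon_n}(C,(x_n,z_n,y_n))$. So $e^*\in D_M^*C(\bar x,\bar z,\bar y)(0)$, and (10) applies. □

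**Definition 8** [14, Definition 41; 18] The multimaps $F$ and $G$ are *allied* at $(\bar x,\bar y,\bar z)$ if, whenever $(x_n,y_n)\to(\bar x,\bar y)$ in $F$, $(w_n,z_n)\to(\bar y,\bar z)$ in $G$ and
$$x_n^*\in D_F^*F(x_n,y_n)(y_n^*),\qquad w_n^*\in D_F^*G(w_n,z_n)(z_n^*),$$
the relations $x_n^*\to0$, $z_n^*\to0$ and $w_n^*-y_n^*\to0$ imply $y_n^*\to0$. They are *synergetic* there if this implication is required only when $y_n^*\overset{*}{\to}0$ and $w_n^*\overset{*}{\to}0$.

We can now prove the main theorem.

**Theorem 9** [14, Theorem 42] *Let $X,Y,Z$ be Asplund spaces and let $F,G$ have closed graphs.*

(a) *If $F$ and $G$ are allied at $(\bar x,\bar y,\bar z)$, where $\bar y\in C(\bar x,\bar z)$, then*
$$D_M^*C(\bar x,\bar z,\bar y)(0)\subset D_L^*C(\bar x,\bar z,\bar y)(0)\subset R_L(\bar y).$$
*In particular, (10) holds with $B=\{\bar y\}$.*

(b) *If $C$ is lsc at $((\bar x,\bar z),B)$ on $H$, and $F,G$ are allied at $(\bar x,\bar y,\bar z)$ for every $\bar y\in B$, then*
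$$D_L^*H(\bar x,\bar z)\subset\bigcup_{\bar y\in B}D_L^*F(\bar x,\bar y)\circ D_L^*G(\bar y,\bar z).$$

*Proof* The first inclusion in (a) holds by definition. For the second, take
$$E:=X\times Y\times Y\times Z,\qquad S:=F\times G,\qquad W:=\{(x,y,w,z)\in E:y=w\},$$
and $\bar p:=(\bar x,\bar y,\bar y,\bar z)$. The isometry $(x,z,y)\mapsto(x,y,y,z)$ identifies $X\times Z\times Y$ with $W$, and $C$ with $S\cap W$. Under this identification,
$$(x^*,-y^*,w^*,-z^*)|_W=(x^*,-z^*,w^*-y^*).\tag{11}$$
The components of a Fréchet normal to $S$ are Fréchet normals to $F$ and $G$. Hence, by (11), alliedness gives (3).

Let $(x^*,-z^*,0)\in N_L(C,(\bar x,\bar z,\bar y))$. By Proposition 6 it extends to an element of $N_L(F\times G,\bar p)$. By (11) the extension has the form $(x^*,-y^*,y^*,-z^*)$, and its two components satisfy (8). This proves (a). Assertion (b) follows from (a) and Proposition 7(b). □

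The pointwise criterion and the equality rules follow by the usual arguments, which we include for completeness.

**Corollary 10** (cf. [14, Corollary 43]) *In Theorem 9, alliedness at $(\bar x,\bar y,\bar z)$ may be replaced by synergy at that point together with*
$$\big(-D_M^*F^{-1}(\bar y,\bar x)(0)\big)\cap D_M^*G(\bar y,\bar z)(0)=\{0\}.\tag{12}$$

*Proof* If alliedness fails, there are sequences as in Definition 8 with $x_n^*,z_n^*,w_n^*-y_n^*\to0$ and $\inf\|y_n^*\|>0$. Dividing all four functionals by $\|y_n^*\|$ and using (A), we may assume $\|y_n^*\|=1$ and $y_n^*\overset{*}{\to}y^*$. Then $w_n^*\overset{*}{\to}y^*$, so $y^*$ belongs to the left side of (12) and is therefore $0$. Synergy gives $y_n^*\to0$, a contradiction. □

**Corollary 11** (cf. [14, Corollary 45]) *Let $B=\{\bar y\}$, and let $C$ be lsc at $((\bar x,\bar z),\bar y)$ on $H$ with a linear rate.*

(a) *For Fréchet coderivatives, (9) implies equality in (7). The same holds for contingent coderivatives if $Y$ is finite dimensional.*

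(b) *Suppose that (10) holds, as it does under the assumptions of Theorem 9(a), and that $F$ and $G$ are F-soft at $(\bar x,\bar y)$ and $(\bar y,\bar z)$. Then $H$ is F-soft at $(\bar x,\bar z)$ and*
$$D_L^*H(\bar x,\bar z)=D_L^*F(\bar x,\bar y)\circ D_L^*G(\bar y,\bar z).$$

*Proof* For $(x,z)\in H$ near $(\bar x,\bar z)$, choose $y\in C(x,z)$ with $\|y-\bar y\|\le\lambda\|(x-\bar x,z-\bar z)\|$. If (8) holds for Fréchet normals, add the two defining inequalities, written at $(x,y)$ and $(y,z)$. The terms in $y^*$ cancel, and we get $R_F(\bar y)\subset N_F(H,(\bar x,\bar z))$.

If $Y$ is finite dimensional and $(u,w)$ is tangent to $H$, the corresponding difference quotients of $y$ are bounded and so have a cluster point $v$. Then $(u,v)$ is tangent to $F$ and $(v,w)$ is tangent to $G$. The same addition gives $R(\bar y)\subset N(H,(\bar x,\bar z))$. With Proposition 7(a), this proves (a).

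For (b), Proposition 7(b) and F-softness give
$$N_L(H,(\bar x,\bar z))\subset R_L(\bar y)=R_F(\bar y)\subset N_F(H,(\bar x,\bar z))\subset N_L(H,(\bar x,\bar z)).\qquad\square$$

## 5 Coderivatives of Sums

Sums only call for another choice of the subspace $W$. Let $F_1,F_2:X\rightrightarrows Y$, let $(\bar x,\bar z)$ belong to the graph of $F_1+F_2$, and now put
$$C(x,z):=\{(y_1,y_2)\in F_1(x)\times F_2(x):y_1+y_2=z\}.$$

**Definition 12** [14, Definition 29] The multimaps $F_1,F_2$ are *cooperative* at $(\bar x,\bar y_1,\bar y_2)$ if, whenever $(x_{i,n},y_{i,n})\to(\bar x,\bar y_i)$ in $F_i$ and $x_{i,n}^*\in D_F^*F_i(x_{i,n},y_{i,n})(y_{i,n}^*)$ for $i=1,2$, the relations $y_{1,n}^*\to0$, $y_{2,n}^*\to0$ and $x_{1,n}^*+x_{2,n}^*\to0$ imply $x_{1,n}^*\to0$.

**Theorem 13** (the cooperative case of [14, Theorem 54]) *Let $X,Y$ be Asplund spaces and let $F_1,F_2$ have closed graphs. Suppose that $C$ is lsc at $((\bar x,\bar z),B)$ on the graph of $F_1+F_2$ for some $B\subset C(\bar x,\bar z)$, and that $F_1,F_2$ are cooperative at $(\bar x,\bar y_1,\bar y_2)$ for all $(\bar y_1,\bar y_2)\in B$. Then, for every $z^*\in Y^*$,*
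$$D_L^*(F_1+F_2)(\bar x,\bar z)(z^*)\subset\bigcup_{(\bar y_1,\bar y_2)\in B}\big(D_L^*F_1(\bar x,\bar y_1)(z^*)+D_L^*F_2(\bar x,\bar y_2)(z^*)\big).$$

*Proof* Let $S$ be the product of the two graphs, and identify $W:=\{(x_1,y_1,x_2,y_2):x_1=x_2\}$ with $X\times Y\times Y$. Then
$$(x_1^*,-y_1^*,x_2^*,-y_2^*)|_W=(x_1^*+x_2^*,-y_1^*,-y_2^*),$$
so cooperativeness gives (3).

Let $x^*\in D_L^*(F_1+F_2)(\bar x,\bar z)(z^*)$. The map $(x,y_1,y_2)\mapsto(x,y_1+y_2)$ sends $S\cap W$ into the graph of $F_1+F_2$. Using (1) and lower semicontinuity as in Proposition 7(b), we find $(\bar y_1,\bar y_2)\in B$ such that
$$(x^*,-z^*,-z^*)\in N_L(S\cap W,(\bar x,\bar y_1,\bar y_2)).$$
Proposition 6 extends this functional to a limiting normal $(x_1^*,-z^*,x_2^*,-z^*)$ to $S$ with $x_1^*+x_2^*=x^*$. Its components give $x_i^*\in D_L^*F_i(\bar x,\bar y_i)(z^*)$ for $i=1,2$. □
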